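\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\bS}{\mathbf S}
\newcommand{\dunc}{\delta^{\mathrm{unc}}}

\title{Explicit Optimal Execution Quotes from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of F.~Yu's explicit solution and verification
theorem for liquidation by sequential limit orders. The hypotheses are
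unchanged: the fill intensity is exponential in the quote, the reference price
has constant drift and volatility, and the explicit quote stays in the
admissible interval. One argument covers expected wealth and CARA utility, with
or without a running inventory penalty. We write the performance of any strategy
as the expectation of a fixed concave function of a weighted inverse likelihood
of the fill times. The mean of this variable is the same for all strategies, and
the explicit quote makes the variable constant. Jensen's inequality then gives
the value function and the optimal quote, without a Hamilton--Jacobi--Bellman
equation. The divided-difference formulas follow from one Laplace transform,
whether or not the coefficients are distinct.
\end{abstract}

\noindent{\bf Keywords:} Optimal execution; limit orders; point-process
likelihood; Jensen's inequality; CARA utility; divided differences.

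\section{Introduction}

A trader who sells a position through limit orders must keep deciding how far
from the market to quote. A distant order earns more if it is filled, but it
leaves the trader holding inventory for longer. In the model of Avellaneda and
Stoikov \cite{AS}, the fill intensity decays exponentially with the distance,
and this specification underlies many of the known closed-form strategies.

The subject of this paper is the solution obtained by Yu \cite{Yu} for a
reference price with volatility and a frozen signal-dependent drift, and for
general terminal and running inventory penalties. Yu treats four criteria:
expected wealth and CARA utility, each with and without the running penalty. The
main result \cite[Proposition~3.11 and Theorem~4.6]{Yu} expresses all four value
functions and optimal quotes through the explicit solution $w$ of a triangular
linear system, provided that the resulting quotes respect the prescribed bounds.

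Several earlier results are closely related. For a risk-neutral seller facing no
drift and no penalties, the closed form appears in the dynamic pricing work of
Gallego and van Ryzin \cite{GvR}, and for limit orders in Bayraktar and
Ludkovski \cite{BL}; see Cartea et al.\ \cite{CJP} for versions with penalties.
Gu\'eant et al.\ \cite{GLF} obtain the triangular system and a verification
theorem for CARA utility with drift, volatility and a constant terminal cost per
share. More recently, Barzykin et al.\ \cite{BBNT} reach a system of the same
kind in a model with passive price impact. Like \cite{Yu}, these works start
from a Hamilton--Jacobi--Bellman (HJB) equation.

Our contribution is a proof of Yu's result that needs no such equation. With an
exponential intensity, the quote is an affine function of the log-intensity. The
sum of the quotes at the fill times is therefore an affine function of the
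\emph{log-likelihood} of those times, up to a term that averages out or is
absorbed by a change of measure. As a result, the performance of every strategy
takes the form
\[
    \Et\bigl[\phi(f/L)\bigr],
    \qquad\text{with}\qquad
    \Et[f/L]=\int f=w .
\]
Here $L$ is the likelihood under an auxiliary measure $\Pt$, $f$ is an explicit
function of the fill times, and $\phi$ is concave. Neither $f$ nor $\phi$
depends on the strategy. By Jensen's inequality no strategy achieves more than
$\phi(w)$, and a strategy with $L$ proportional to $f$ achieves exactly that.

The general principle is not new. It is the Gibbs variational principle, on
which relative-entropy control is built; see Todorov \cite{Tod}, Bierkens and
Kappen \cite{BK} and, for point processes, McFadden \cite{McF} and Wang et al.\
\cite{WWTS}. Its risk-sensitive form involves R\'enyi divergences and is due to
Dvijotham and Todorov \cite{DT} and Atar et al.\ \cite{ACD}. The work closest in
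method is that of Kataoka et al.\ \cite{KTF}. They turn a risk-sensitive
diffusion problem with quadratic control cost into a R\'enyi minimization, by a
change of measure that rescales the control. Our change of measure is a
point-process counterpart of theirs. What we add is the wealth identity
\eqref{eq:key}, which puts all four execution problems in this form even though
the trader cannot control the price noise. We are not aware of an earlier proof
of the execution formulas along these lines.

None of the results just cited is used below. Apart from elementary properties
of stochastic integrals, the only tool we import is Girsanov's theorem with
bounded integrands, and it is needed only for CARA utility.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:solution} defines
and evaluates $w$, and Section~\ref{sec:verification} proves the theorem.
Section~\ref{sec:conclusion} compares the proof with the HJB approach.
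Appendix~\ref{app:bounds}, on which the main proof does not depend, treats
binding quote bounds.

\section{The model and control problems}
\label{sec:model}

Fix a horizon $T>0$ and a maximal inventory $Q_0\in\mathbb N$. Let
$(\Omega,\mathcal F,(\mathcal F_u),\mathbb P)$ satisfy the usual conditions, and
let $W$ be an $(\mathcal F_u)$-Brownian motion. Trading starts at time
$t\in[0,T]$ with cash $x$, reference price $M$ and inventory
$q\in\{0,\dots,Q_0\}$. The trader chooses a quote depth $\delta_u$, and a
counting process $N$ with $N_t=0$ records the fills. Price, inventory and cash
evolve according to
\begin{equation}
\label{eq:dynamics}
    \dd M_u=g\dd u+\sigma\dd W_u,
    \qquad Q_u=q-N_u,
    \qquad \dd X_u=(M_u-a+b\delta_u)\dd N_u .
\end{equation}
The constant $g=g(s)$ is the drift associated with a frozen signal $s$. Fills
have intensity
$\lambda^\delta_u=\lambda e^{-\kappa\delta_u}\mathbf 1_{\{Q_{u-}>0\}}$, which
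means that
\begin{equation}
\label{eq:intensity}
    \E\int_t^T H_u\dd N_u=\E\int_t^T H_u\lambda_u^\delta\dd u
    \qquad\text{for every bounded predictable }H.
\end{equation}
For example, $N$ may count the first $q$ atoms $(u,y)$ with
$y\le\lambda e^{-\kappa\delta_u}$ of a unit-rate $(\mathcal F_u)$-Poisson
measure on $(t,T]\times\mathbb R_+$. This also defines $N$, one fill after
another, for any bounded Borel feedback quote $\delta(u,Q_{u-})$. The
construction is immaterial, since only \eqref{eq:intensity} will be used.

\begin{ass}
\label{ass:standing}
The data satisfy the following conditions.
\begin{enumerate}[label=(A\arabic*)]
    \item The parameters $g\in\mathbb R$, $\sigma,a,\gamma\ge0$ and
    $\lambda,\kappa,b>0$ are constants.
    \item The set $\mathcal A$ of admissible controls consists of all
    predictable processes with values in a compact interval
    $K=[\delta_{\min},\delta_{\max}]$.
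    \item The terminal penalty per share $I$ and the running penalty $J$ map
    $\{0,\dots,Q_0\}$ to $\mathbb R_+$ and vanish at $0$.
\end{enumerate}
\end{ass}

The net terminal wealth is
\[
    \Xi^\delta=X_T+Q_T\bigl(M_T-I(Q_T)\bigr)-\int_t^T J(Q_u)\dd u .
\]
Stopping when the inventory reaches zero, as in \cite{Yu}, gives the same random
variable. Put $U(y)=y$ if $\gamma=0$ and $U(y)=-e^{-\gamma y}$ if $\gamma>0$,
and define the value function
\[
    V(t,x,M,q)=\sup_{\delta\in\mathcal A}\E\bigl[U(\Xi^\delta)\bigr].
\]
The four criteria are
\[
\begin{array}{ll}
\text{Case I: }\gamma=0,\ J=0,
&\qquad\text{Case II: }\gamma=0,\ J\text{ general},\\[0.3em]
\text{Case III: }\gamma>0,\ J=0,
&\qquad\text{Case IV: }\gamma>0,\ J\text{ general}.
\end{array}
\]
Since $\dd(Q_uM_u)=Q_{u-}\dd M_u-M_u\dd N_u$, the dynamics
\eqref{eq:dynamics} give
\begin{equation}
\label{eq:wealth}
\begin{aligned}
    \Xi^\delta=x+qM&+\int_t^T(b\delta_u-a)\dd N_u-Q_TI(Q_T)\\
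    &+\int_t^T\bigl(gQ_u-J(Q_u)\bigr)\dd u+\sigma\int_t^TQ_{u-}\dd W_u .
\end{aligned}
\end{equation}

\section{Explicit solution by integration over fill times}
\label{sec:solution}

\subsection{Coefficients common to the four cases}

Set
\[
    k=\frac{\kappa}{b},
    \qquad
    \theta=\frac{k}{k+\gamma},
    \qquad
    m=\begin{cases}
        1/k,&\gamma=0,\\
        \gamma^{-1}\log(1+\gamma/k),&\gamma>0.
    \end{cases}
\]
These constants satisfy
\begin{equation}
\label{eq:constants}
    e^{-\gamma m}=\theta,
    \qquad
    \gamma\theta/k=1-\theta .
\end{equation}
For $j=0,\dots,Q_0$, let
\begin{equation}
\label{eq:coefficients}
    A_j=k\Bigl(gj-J(j)-\tfrac12\gamma\sigma^2j^2\Bigr),
    \qquad
    G_j=e^{-kjI(j)},
    \qquad
    C=\theta\lambda e^{-k(a+m)} .
\end{equation}
Thus $C=\lambda e^{-ka-1}$ in Cases I--II and
$C=\lambda\theta^{1+k/\gamma}e^{-ka}$ in Cases III--IV, in agreement with
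\cite{Yu}.

\subsection{The total weight of the fill schedules}

A \emph{schedule} is a list of times $t<t_1<\dots<t_n\le T$ with $0\le n\le q$.
We give the set $\mathcal S_{t,q}$ of schedules Lebesgue measure for each
$n\ge1$, and a unit mass at the empty list. With $t_0=t$ and $t_{n+1}=T$, define
\begin{equation}
\label{eq:weight}
    f(t_1,\dots,t_n)
    =C^nG_{q-n}\exp\Bigl\{\sum_{i=0}^nA_{q-i}(t_{i+1}-t_i)\Bigr\},
    \qquad
    w(t,q)=\int_{\mathcal S_{t,q}}f .
\end{equation}
By definition, $w>0$, $w(T,q)=G_q$ and $w(t,0)=1$. We also put $w(t,-1)=0$.

\begin{proposition}[Evaluation of the total weight]
\label{prop:w}
The function $w$ solves the triangular system
\begin{equation}
\label{eq:ode}
    \partial_tw(t,q)+A_qw(t,q)+Cw(t,q-1)=0,
    \qquad q=0,\dots,Q_0,
\end{equation}
and is given by
\begin{equation}
\label{eq:explicit}
    w(t,q)=\sum_{r=0}^qC^{q-r}G_r\,\Phi_{r,q}(T-t),
    \qquad
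    \Phi_{r,q}(\tau)
    =\sum_{\text{poles }z}\operatorname{Res}
    \frac{e^{z\tau}}{\prod_{j=r}^q(z-A_j)} .
\end{equation}
In particular,
\[
    \Phi_{r,q}(\tau)=
    \begin{cases}
    \displaystyle\sum_{i=r}^q
    \frac{e^{A_i\tau}}{\prod_{r\le j\le q,\;j\ne i}(A_i-A_j)}
    &\text{if the $A_j$ are distinct},\\[1.4em]
    \tau^{q-r}/(q-r)!
    &\text{if all the $A_j$ vanish}.
    \end{cases}
\]
\end{proposition}

\begin{proof}
Separating the empty schedule and integrating over $t_1=u$ last, we get
\[
    w(t,q)=G_qe^{A_q(T-t)}+C\int_t^Te^{A_q(u-t)}w(u,q-1)\dd u .
\]
Differentiation gives \eqref{eq:ode}. Next, the schedules of length $q-r$
contribute to $w(t,q)$ the constant $C^{q-r}G_r$ times the convolution on
$\mathbb R_+$ of the functions $e^{A_r\tau},\dots,e^{A_q\tau}$, evaluated at
$T-t$. This convolution has Laplace transform $\prod_{j=r}^q(z-A_j)^{-1}$.
Expand the product in partial fractions. Each term $(z-A)^{-n-1}$ is the
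transform of $\tau^ne^{A\tau}/n!$, which is also the residue of
$e^{z\tau}(z-A)^{-n-1}$. Hence the convolution equals $\Phi_{r,q}$.
\end{proof}

The function $\Phi_{r,q}(\tau)$ is the divided difference of
$z\mapsto e^{z\tau}$ at $A_r,\dots,A_q$, and the computation above is a special
case of the classical Hermite--Genocchi formula; see \cite{dB}.

\subsection{The explicit quote}

For $q\ge1$, define
\begin{equation}
\label{eq:quote}
    \dunc(t,q)=\frac{a+m}{b}+\frac1\kappa\log\frac{w(t,q)}{w(t,q-1)} .
\end{equation}
The constant $m/b$ equals $1/\kappa$ in Cases I--II and
$(b\gamma)^{-1}\log(1+b\gamma/\kappa)$ in Cases III--IV, so these are the quotes
of \cite[Proposition~3.11]{Yu}. The \emph{interior admissibility condition} of
\cite[Remark~4.4]{Yu} is
\begin{equation}
\label{eq:interior}
    \dunc(t,q)\in K
    \qquad\text{for all }t\in[0,T]\text{ and }q=1,\dots,Q_0 .
\end{equation}
It holds whenever $K$ is wide enough, because $\dunc$ is continuous in $t$ and
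does not depend on $K$.

\section{Verification}
\label{sec:verification}

Fix an initial state and a control $\delta\in\mathcal A$. We use Girsanov's
theorem in the following standard form; see \cite[Theorem~III.3.11]{JS} and
\cite[Chapter~VI]{Bre}. If $\eta$ and $\beta$ are bounded and predictable, then
\begin{equation}
\label{eq:girsanov}
    Z=\exp\Bigl\{\int_t^T\eta_u\dd W_u-\frac12\int_t^T\eta_u^2\dd u
    +\int_t^T\beta_u\dd N_u
    -\int_t^T(e^{\beta_u}-1)\lambda_u^\delta\dd u\Bigr\}
\end{equation}
has mean one, and $N$ has intensity $e^\beta\lambda^\delta$ under
$Z\cdot\mathbb P$. No further integrability condition is needed. Indeed,
$N\le q$, so the underlying exponential local martingale is dominated by a
constant times its Brownian factor, which is a square-integrable martingale.

Let $S_1<S_2<\cdots$ be the fill times, and let $\bS_u=(S_1,\dots,S_{N_u})$.
Define the rescaled intensity and its likelihood by
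\[
    \ell_u=\theta\lambda_u^\delta,
    \qquad
    L_u=\exp\Bigl\{-\int_t^u\ell_v\dd v\Bigr\}\prod_{i=1}^{N_u}\ell_{S_i} .
\]
As $\delta$ is bounded and there are at most $q$ fills, $L$ lies between two
positive constants.

The next lemma is a form of the classical likelihood formula for point
processes. We prove it directly. The control may depend on the price and on any
other information in the filtration.

\begin{lemma}[Likelihood identity]
\label{lem:likelihood}
Let $\Pt$ be a probability measure under which $N$ has intensity $\ell$. Then,
for every bounded Borel function $\varphi$ on $\mathcal S_{t,q}$,
\[
    \Et\Bigl[\frac{\varphi(\bS_T)}{L_T}\Bigr]=\int_{\mathcal S_{t,q}}\varphi .
\]
\end{lemma}

\begin{proof}
Extend $\varphi$ by zero to all other finite lists, and let
$Y_u=\varphi(\bS_u)/L_u$. Between fills, $\dd Y_u=\ell_uY_u\dd u$. A fill at
time $u$ replaces $Y_{u-}$ by $\varphi(\bS_{u-},u)/(\ell_uL_{u-})$. Thus, with
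$0/0=0$,
\[
    \dd Y_u=\frac{\varphi(\bS_{u-},u)}{\ell_uL_{u-}}\dd N_u
    -Y_{u-}\bigl(\mathrm dN_u-\ell_u\dd u\bigr).
\]
Both integrands are bounded and predictable. When we take expectations, the last
term vanishes and the intensity cancels in the first:
\[
    \Et\Bigl[\frac{\varphi(\bS_v)}{L_v}\Bigr]
    =\varphi(\emptyset)
    +\int_t^v\Et\Bigl[\frac{\varphi(\bS_{u-},u)}{L_{u-}}\Bigr]\dd u,
    \qquad t\le v\le T .
\]
Almost surely there is no fill at a given time $u$. The inner expectation
therefore has the same form as the left-hand side, with
$(u,\varphi(\cdot,u))$ in place of $(v,\varphi)$. Starting from $v=T$, apply the
formula $q+1$ times. The remainder vanishes because $\varphi$ is zero on lists
of length $q+1$, and we are left with
\[
    \varphi(\emptyset)+\sum_{n=1}^q\int_{t<t_1<\dots<t_n\le T}
    \varphi(t_1,\dots,t_n)\dd t_1\cdots\dd t_n . \qedhere
\]
\end{proof}

\begin{theorem}[Verification of the explicit solution; Yu \cite{Yu}]
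\label{thm:main}
Let Assumption~\ref{ass:standing} hold, and let $w$ be given by
\eqref{eq:explicit}. In each of Cases I--IV and for every initial state,
$U(\Xi^\delta)$ is integrable for all $\delta\in\mathcal A$, and
\begin{equation}
\label{eq:value}
    V(t,x,M,q)\le U\Bigl(x+qM+\frac b\kappa\log w(t,q)\Bigr).
\end{equation}
If the interior admissibility condition \eqref{eq:interior} holds, then
\eqref{eq:value} is an equality, and the feedback quote
$\delta_u^*=\dunc(u,Q_{u-})$ is admissible and optimal. Once the inventory is
zero, $\delta^*$ may be set to any point of $K$.
\end{theorem}

\begin{proof}
\emph{Step 1: wealth as a log-likelihood.}
Let $\delta\in\mathcal A$. By the definitions of $C$ and $\ell$,
\begin{equation}
\label{eq:markup}
    b\delta_u-a=m+\frac1k\log\frac{C}{\ell_u}
    \qquad\text{on }\{Q_{u-}>0\}.
\end{equation}
Consider the ratio
\begin{equation}
\label{eq:ratio}
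    R=\frac{f(\bS_T)}{L_T}
    =G_{Q_T}\exp\Bigl\{\int_t^T(A_{Q_u}+\ell_u)\dd u\Bigr\}
    \prod_{i=1}^{N_T}\frac{C}{\ell_{S_i}},
\end{equation}
which lies between two positive constants. Inserting \eqref{eq:markup} and
\eqref{eq:coefficients} into \eqref{eq:wealth} gives
\begin{equation}
\label{eq:key}
    \Xi^\delta=x+qM+\frac1k\log R+B,
\end{equation}
where
\[
    B=mN_T-\frac\theta k\int_t^T\lambda_u^\delta\dd u
    +\sigma\int_t^TQ_{u-}\dd W_u+\frac{\gamma\sigma^2}{2}\int_t^TQ_u^2\dd u .
\]

\emph{Step 2: the upper bound.}
If $\gamma=0$, then $\theta=1$ and $m=1/k$, so $B$ is integrable with mean zero.
In this case put $\Pt=\mathbb P$. If $\gamma>0$, then \eqref{eq:constants} shows
that $e^{-\gamma B}$ is the density \eqref{eq:girsanov} with
$\eta_u=-\gamma\sigma Q_{u-}$ and $e^\beta=\theta$. In this case put
$\Pt=e^{-\gamma B}\cdot\mathbb P$. In both cases $N$ has intensity $\ell$ under
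$\Pt$. Moreover, \eqref{eq:key} shows that $U(\Xi^\delta)$ is integrable and
that
\begin{equation}
\label{eq:representation}
    \E\bigl[U(\Xi^\delta)\bigr]=\Et\bigl[\phi(R)\bigr],
    \qquad
    \phi(y)=U\Bigl(x+qM+\frac1k\log y\Bigr).
\end{equation}
The function $\phi$ is strictly concave, since it is either a constant plus
$k^{-1}\log y$ or a negative multiple of $y^{-\gamma/k}$.
Lemma~\ref{lem:likelihood} gives $\Et[R]=w(t,q)$. By Jensen's inequality,
$\E[U(\Xi^\delta)]\le\phi(w(t,q))$, which proves \eqref{eq:value}.

\emph{Step 3: equality.}
The quote $\delta^*$ is predictable, and it is admissible under
\eqref{eq:interior}. Comparing \eqref{eq:quote} with \eqref{eq:markup}, we see
that its rescaled intensity is
\begin{equation}
\label{eq:hazard}
    \ell_u=C\,\frac{w(u,Q_{u-}-1)}{w(u,Q_{u-})} .
\end{equation}
Follow $w(u,Q_u)$ from its initial value $w(t,q)$ to its final value $G_{Q_T}$.
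At a fill it is multiplied by $\ell_u/C$. Between fills its logarithmic
derivative is $-(A_{Q_u}+\ell_u)$, by \eqref{eq:ode}. Hence
\[
    G_{Q_T}=w(t,q)\exp\Bigl\{-\int_t^T(A_{Q_u}+\ell_u)\dd u\Bigr\}
    \prod_{i=1}^{N_T}\frac{\ell_{S_i}}{C} .
\]
By \eqref{eq:ratio}, this says that $R=w(t,q)$ on every path. So
\eqref{eq:representation} gives $\E[U(\Xi^{\delta^*})]=\phi(w(t,q))$.
\end{proof}

\begin{remark}[Uniqueness of the optimal quote]
Suppose that $\delta\in\mathcal A$ attains the right-hand side of
\eqref{eq:value}. Let $\ell^*$ be the right-hand side of \eqref{eq:hazard},
evaluated along the inventory of $\delta$, and let $L^*$ be its likelihood. The
pathwise computation in Step~3 gives $R=w(t,q)L_T^*/L_T$. Strict concavity of
$\phi$ then forces $L_T=L_T^*$ almost surely, and so
\[
    0=\Et\log\frac{L_T}{L_T^*}
    =\Et\int_t^T\mathbf 1_{\{Q_{u-}>0\}}
    \Bigl(\ell_u\log\frac{\ell_u}{\ell_u^*}-\ell_u+\ell_u^*\Bigr)\dd u .
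\]
The bracket is positive unless $\ell_u=\ell_u^*$. Therefore
$\delta_u=\dunc(u,Q_{u-})$ holds $\mathrm du\otimes\mathbb P$-almost everywhere
on $\{Q_{u-}>0\}$.
\end{remark}

\begin{remark}[Time-dependent drift and volatility]
If $g$ and $\sigma$ are bounded deterministic Borel functions of time, replace
$A_{q-i}(t_{i+1}-t_i)$ in \eqref{eq:weight} by
$\int_{t_i}^{t_{i+1}}A_{q-i}(u)\dd u$. Then $w$ is Lipschitz in time and
satisfies \eqref{eq:ode} almost everywhere. Theorem~\ref{thm:main} holds with
the same proof, with $w$ given by \eqref{eq:weight} instead of
\eqref{eq:explicit}. As in \cite{Yu}, no optimality claim is made for a
stochastic signal.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The proof in \cite{Yu} derives an HJB equation for each criterion, inserts an
ansatz, maximizes a Hamiltonian and linearizes the result. It then solves the
linear system by induction, separately for distinct and for vanishing
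coefficients. Finally, it establishes positivity and integrability and applies
It\^o's formula to the candidate value functions.

Here the wealth identity \eqref{eq:key}, the likelihood identity and Jensen's
inequality replace the HJB equations, their reduction and their verification.
The function $w$ enters as the integral of a positive weight that is read off
from the payoff. Its positivity is thus automatic, and its closed form is a sum
of convolutions of exponentials. The argument also explains why the four
criteria share one solution. Drift, penalties and price risk only alter the
weight $f$, and aversion to fill risk only rescales the intensity and the
constant $C$. Under interior admissibility, the optimal quote is in every case
the one that gives the fill times the density $f/w$ under $\Pt$.

\appendix

\section{Binding quote bounds}
\label{app:bounds}

Theorem~4.6 of \cite{Yu} is phrased conditionally: the candidate
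$U(x+qM+h(t,q))$ is the value function if it solves the HJB equation and the
feedback quote attains the maximum in it. Put $\psi(y)=y$ if $\gamma=0$ and
$\psi(y)=(1-e^{-\gamma y})/\gamma$ if $\gamma>0$. After division by $U'$, that
equation reads, for $q\ge1$,
\begin{equation}
\label{eq:hjb}
    \partial_th(t,q)+\frac{A_q}{k}
    +\max_{d\in K}\lambda e^{-\kappa d}\,
    \psi\bigl(bd-a+h(t,q-1)-h(t,q)\bigr)=0,
\end{equation}
with $h(T,q)=-qI(q)$ and $h(t,0)=0$.

For the explicit candidate $h=k^{-1}\log w$, this hypothesis is equivalent to
\eqref{eq:interior}. Indeed, $e^{-ky}\psi(y)$ has its unique maximum
$\theta e^{-km}/k$ at $y=m$. The maximum over all real $d$ in \eqref{eq:hjb} is
therefore $Cw(t,q-1)/(kw(t,q))$, and it is attained only at $\dunc(t,q)$. By
\eqref{eq:ode}, this is exactly the value that makes the left-hand side vanish.
So Theorem~\ref{thm:main} assumes no more than \cite[Theorem~4.6]{Yu} does for
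the explicit solution.

When \eqref{eq:interior} fails, \cite[Remark~4.4]{Yu} replaces the linear system
by \eqref{eq:hjb}. For completeness we verify this non-explicit candidate too.
The argument is the usual martingale optimality principle, as used for
exponential utility in \cite{HIM}, and we claim no novelty for it.

\begin{proposition}[Verification with active bounds]
Let Assumption~\ref{ass:standing} hold. Suppose that $h$ is $C^1$ in time and
solves \eqref{eq:hjb} with its terminal and boundary conditions, and let
$d^*(t,q)\in K$ be a Borel maximizer. Then $V(t,x,M,q)=U(x+qM+h(t,q))$, and the
feedback quote $d^*(u,Q_{u-})$ is optimal.
\end{proposition}

\begin{proof}
Let $\delta\in\mathcal A$. On $\{Q_{u-}>0\}$ put
\[
    y_u=b\delta_u-a+h(u,Q_{u-}-1)-h(u,Q_{u-}),
    \qquad
    \varepsilon_u=-\partial_th(u,Q_{u-})-\frac{A_{Q_{u-}}}{k}
    -\lambda_u^\delta\psi(y_u),
\]
and set both to zero elsewhere. By \eqref{eq:hjb}, $\varepsilon\ge0$, with
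equality for the feedback $d^*$. Expanding $-Q_TI(Q_T)=h(T,Q_T)$ along the
inventory path in \eqref{eq:wealth} gives
\[
    \Xi^\delta=x+qM+h(t,q)-\int_t^T\varepsilon_u\dd u+B',
\]
where
\[
    B'=\int_t^Ty_u\dd N_u-\int_t^T\psi(y_u)\lambda_u^\delta\dd u
    +\sigma\int_t^TQ_{u-}\dd W_u+\frac{\gamma\sigma^2}{2}\int_t^TQ_u^2\dd u .
\]
If $\gamma=0$, then $\E[B']=0$. If $\gamma>0$, then $\E[e^{-\gamma B'}]=1$, by
\eqref{eq:girsanov} with $\eta_u=-\gamma\sigma Q_{u-}$ and $\beta=-\gamma y$. In
both cases $\E[U(c+B')]=U(c)$ for every constant $c$. Since $U$ is increasing,
both assertions follow.
\end{proof}

\begin{remark}[The interior condition cannot be dropped]
Without \eqref{eq:interior}, the projection of \eqref{eq:quote} onto $K$ need
not be optimal. In Case~I, take $g=a=0$, $I=0$, $b=\kappa=Q_0=1$, $\lambda=e$,
$K=[2,3]$ and $T=1.8$. Then $h(t,1)=2(1-e^{-(T-t)/e})<1$ solves \eqref{eq:hjb},
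with unique maximizer $d^*=2$. However, $\dunc(t,1)=1+\log(1+T-t)$ exceeds $2$
near $t=0$. The projected quote has $\varepsilon>0$ there until the fill occurs,
so it is strictly suboptimal.
\end{remark}

\end{document}
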